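\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bd}{\boldsymbol{\delta}}
\allowdisplaybreaks

\begin{document}

\title{New gain inequalities and exact stability conditions over all delay intervals for almost every discrete-time delay system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the system $x(k+1)=Ax(k)+A_dx(k-h(k))$, criteria based on summation inequalities give a sufficient stability condition on one delay interval $[h_1,h_2]$ at a time. This paper treats all intervals together. For every $(A,A_d)$ outside a set of Lebesgue measure zero, we prove that the stable intervals are those whose width lies below a threshold, together with finitely many others. For these systems, one finite family of linear matrix inequalities, with orders depending on $(A,A_d)$ only, is necessary and sufficient for stability on every interval. The main tool is a new gain inequality. It shows that, for Schur $A$ and a fixed nonzero width, a test which ignores $h_1$ loses a relative gain of only $O(\ln h_2/h_2)$.
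\end{abstract}

\section{Introduction}

Delays in digital control loops are seldom constant, and often nothing is known about them except a lower and an upper bound \cite{F}. The basic model of this situation is
\begin{equation}\label{sys}
x(k+1)=Ax(k)+A_dx(k-h(k)),\qquad 1\le h_1\le h(k)\le h_2,
\end{equation}
where $x(k)\in\R^n$ and the integer delay $h(k)$ varies arbitrarily. The problem is to find the pairs $(h_1,h_2)$ for which \eqref{sys} is asymptotically stable.

Most results on this problem combine a quadratic Lyapunov-Krasovskii functional (LKF) with a summation inequality. Following the Wirtinger-based inequalities of \cite{SGF,NPH}, Hien and Trinh \cite{HT} refined the single and double Jensen inequalities and obtained a sufficient condition \cite[Theorem 1]{HT} in the form of linear matrix inequalities (LMIs). Later developments include inequalities of arbitrary order \cite{GKNT}, delay-square-dependent functionals \cite{ZHGP} and matrix-separation inequalities \cite{ZCZ,ETB}. Each of these criteria is applied to a given pair of bounds, and its failure gives no information on stability.

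Alternatively, \eqref{sys} can be lifted to a switched system of dimension $n(h_2+1)$. Switched quadratic Lyapunov functions then represent the general quadratic LKF depending on the current delay \cite{HDI}; see also \cite{ADG}. Path-dependent functions give a necessary and sufficient hierarchy for each fixed pair \cite{LD,AJPR}. However, the size of these LMIs grows with $h_2$, and the required order can be unbounded over the stable pairs of a single system. For constant delays more is known. Strong delay-independent stability has an exact LMI characterization \cite{Bl}, and the large-delay limit is described by a limiting spectrum \cite{LWY,YWPT}. These results rest on the characteristic equation, which is not available for an arbitrarily varying delay. Small-gain tests \cite{KL} and contractive sets \cite{Lar} do apply to varying delays, but the former are sufficient conditions and the latter do not use the width of the interval.

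In this paper we associate with each width $H=h_2-h_1$ a loop gain $r_H$ which does not depend on $h_1$, and we prove the following.
\begin{itemize}
\item If $A$ is Schur, stability on a single interval of width $H\ge1$ forces $r_H\le1+O(\ln h_2/h_2)$ for fixed $H$, and $r_H\le 1+O(h_2^{-2/(n+1)}\ln^2h_2)$ uniformly in $H$ (Corollary \ref{cor}).
\item The condition $r_H<1$ is equivalent to feasibility, at some order, of LMIs in which $h_1$ does not appear. It gives stability for every $h_1$ (Theorem \ref{th1}).
\item For almost every $(A,A_d)$, the stable pairs form a band $h_2-h_1\le H^*$, possibly empty or of infinite width, plus a finite set. Finitely many LMIs then decide stability for all pairs at once (Theorem \ref{th2}).
\end{itemize}
For these systems, Theorem \ref{th2} replaces the sufficient condition of \cite{HT} by an exact one and, unlike the lifted hierarchies, it does so at an order common to all delay intervals. To our knowledge these statements are new. The orders depend on $(A,A_d)$, and the LMIs can be much larger than those of \cite{HT}.

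Section II defines the loop gains and collects preliminary facts. Section III proves the gain inequalities. Section IV derives the stability conditions and compares them with earlier ones on examples.

\section{Preliminaries}

\textbf{Notations:} $\Z[a,b]=\{a,\dots,b\}$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho(\cdot)$ is the spectral radius. A matrix $A$ is Schur if $\rho(A)<1$. We write $\mathbb{S}_n^+$ for the symmetric positive definite $n\times n$ matrices and $\col\{\cdot\}$ for a block column. For sequences $\Z\to\R^n$, $\|\cdot\|_p$ is the $\ell_p$ norm or the induced operator norm, and $(Su)(k)=u(k-1)$.

A pair $(h_1,h_2)$ is called \emph{stable} if all solutions of \eqref{sys} tend to zero for every admissible delay. Every subinterval of a stable interval is stable. With $\xi(k)=\col\{x(k),\dots,x(k-h_2)\}$, we write \eqref{sys} as $\xi(k+1)=\cA_{h(k)}\xi(k)$.

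\begin{lemma}[\cite{J,LD}]\label{lift}
A pair is stable if and only if there are $c>0$ and $\lambda<1$ such that every product of $t$ matrices $\cA_h$, $h\in\Z[h_1,h_2]$, has norm at most $c\lambda^t$. This holds if and only if, for some $N\ge1$ (and then for all large $N$), there exist $P_{g_1\dots g_N}\in\mathbb{S}^+_{n(h_2+1)}$ with
\begin{equation}\label{LMIlift}
\cA_{g_0}^TP_{g_1\dots g_N}\cA_{g_0}-P_{g_0\dots g_{N-1}}<0,\qquad g_0,\dots,g_N\in\Z[h_1,h_2].
\end{equation}
\end{lemma}

Suppose that $A$ is Schur and put $G_j=A^jA_d$. Let $\mathcal{D}_H$ be the set of all maps $\delta:\Z\to\Z[0,H]$, and let
\[
(Gu)(k)=\sum_{j\ge0}G_ju(k-j),\qquad (D_\delta y)(k)=y(k-\delta(k)).
\]
Denote by $\mathcal{T}_H^m$ the set of products $D_{\delta_m}G\cdots D_{\delta_1}G$ with $\delta_1,\dots,\delta_m\in\mathcal{D}_H$ chosen independently. The \emph{loop gains} are
\begin{equation}\label{rH}
r_H=\lim_{m\to\infty}\sup_{T\in\mathcal{T}_H^m}\|T\|_\infty^{1/m},\qquad
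r_\infty=\lim_{m\to\infty}\Big(\sum_{j_1,\dots,j_m\ge0}\|G_{j_1}\cdots G_{j_m}\|\Big)^{1/m}.
\end{equation}
By submultiplicativity, both limits exist and equal the infimum over $m$. They do not depend on the norm chosen on $\R^n$, and replacing $A_d$ by $\gamma A_d$ multiplies them by $|\gamma|$. The number $r_\infty$ is the $1$-radius \cite{Pr} of the family $\{G_j\}$. If $A$ is not Schur, we set all loop gains equal to $+\infty$.

For Schur $A$ we fix $\tau>1$ with $\tau\rho(A)<1$ and put
\[
\kappa_H=\max\Big\{2,\ \tau^H\sum_{j\ge0}\tau^j\|G_j\|\Big\}.
\]
Each $D_\delta G$ is causal and has gain at most $\kappa_H$ in the norm $\sup_k\tau^k\|u(k)\|$. Hence the kernel of $T\in\mathcal{T}_H^m$ satisfies
\begin{equation}\label{ker}
\|T(k,k-s)\|\le\kappa_H^m\tau^{-s}\quad(s\ge0),\qquad T(k,k-s)=0\quad(s<0).
\end{equation}

\begin{lemma}\label{basic}
Let $A$ be Schur. Then $r_0\le r_1\le\dots\le r_\infty<\infty$. For finite $H$, the value of $r_H$ is unchanged if $\|T\|_2$ is used in \eqref{rH}. Moreover, $r_0=\max_{|z|=1}\rho((zI-A)^{-1}A_d)$.
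\end{lemma}

\begin{proof}
Monotonicity in $H$ is clear. The vector $(Tu)(k)$ is a sum over $j_1,\dots,j_m$ of $G_{j_1}\cdots G_{j_m}$ applied to one value of $u$, so $r_H\le r_\infty$. Let $p,q\in\{2,\infty\}$. Every kernel entry has norm at most $\|T\|_p$. For a positive integer $c$, use this bound for $s<cm$ and \eqref{ker} for $s\ge cm$. Young's inequality gives
\[
\|T\|_q\le cm\|T\|_p+(\kappa_H\tau^{-c})^m/(1-\tau^{-1}).
\]
Taking suprema and $m$th roots, and letting first $m$ and then $c$ tend to infinity, proves the second claim. Thus $r_0$ is the spectral radius of $G$ on $\ell_2$. There $G$ acts as multiplication by the continuous function $z(zI-A)^{-1}A_d$ on the unit circle, which gives the formula.
\end{proof}

The next fact is a discrete version of known results on large constant delays \cite{LWY,YWPT}.

\begin{lemma}\label{const}
If $1<r_0\le+\infty$, then only finitely many pairs $(h,h)$ are stable.
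\end{lemma}

\begin{proof}
Let $\chi(z,w)=\det(zI-A-wA_d)$. It suffices to find, for all large $h$, a zero of $\chi(z,z^{-h})$ with $|z|\ge1$. If $A$ has an eigenvalue outside the unit circle, then $\chi(z,z^{-h})\to\chi(z,0)$ uniformly near it and Hurwitz's theorem applies.

Suppose next that
\begin{equation}\label{zw}
\chi(z_1,w_1)=0\ne\chi(z_1,0)\quad\text{for some }|z_1|=1,\ 0<|w_1|<1.
\end{equation}
Every sequence $h\to\infty$ has a subsequence along which $z_1^{-h}\to\omega$. For $z=z_1e^{s/h}$ we then have $\chi(z,z^{-h})\to\chi(z_1,\omega e^{-s})$ locally uniformly in $s\in\mathbb{C}$. The limit is not identically zero and has a zero with $\mathrm{Re}\,s>0$, so Hurwitz's theorem applies again.

If $A$ is Schur, \eqref{zw} follows from Lemma \ref{basic}. Finally, let $A$ have an eigenvalue $z_0$ with $|z_0|=1$. If $\chi(z_0,\cdot)\equiv0$, then $z_0$ is a zero for every $h$. Otherwise $w=0$ is an isolated zero of $\chi(z_0,\cdot)$, and \eqref{zw} holds at every $z_1\ne z_0$ on the circle close enough to $z_0$.
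\end{proof}

\section{New gain inequalities}

In this section we bound $r_H$ from above, knowing only that one pair of width $H$ is stable. The difficulty is that the constant $c$ in Lemma \ref{lift} may grow arbitrarily fast with $h_1$. We avoid it by passing to products of $n\times n$ matrices. The following change of coordinates is in the spirit of Bochi's estimates \cite{Bo}.

\begin{lemma}\label{bal}
Let $\mathcal{X}\subset\R^{n\times n}$ consist of matrices of norm at most $\beta$, where $\beta\ge1$. Suppose that, for some $c$ and all $t$, products of $t$ members of $\mathcal{X}$ have norm at most $c2^t$. Then there is an invertible $U$ with
\[
\|U\|\|U^{-1}\|\le\beta^{n-1},\qquad \|UXU^{-1}\|\le2n^{3/2}\quad(X\in\mathcal{X}).
\]
\end{lemma}

\begin{proof}
The norm $|v|_*=\sup2^{-t}\|X_t\cdots X_1v\|$, with the supremum over $t\ge0$ and $X_i\in\mathcal{X}$, satisfies $|Xv|_*\le2|v|_*$. By John's ellipsoid theorem there is $U_0\in\mathbb{S}_n^+$ with $\|U_0v\|\le|v|_*\le\sqrt n\|U_0v\|$. Hence $\|U_0XU_0^{-1}\|\le2\sqrt n$. After an orthogonal change of basis, $U_0=\mathrm{diag}\{d_i\}$ with $d_1\ge\dots\ge d_n$.

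Let $U=\mathrm{diag}\{d_i'\}$, where $d_n'=1$ and $d'_i/d'_{i+1}=\min\{d_i/d_{i+1},\beta\}$. Its condition number is at most $\beta^{n-1}$. If $i\le j$, then $d_i'/d_j'\le d_i/d_j$. If $i>j$, then either $d_i'/d_j'=d_i/d_j$ or $d_i'/d_j'\le1/\beta$. In all cases the $(i,j)$ entry of $UXU^{-1}$ has modulus at most $2\sqrt n$.
\end{proof}

\begin{lemma}\label{key}
Let $A$ be Schur and let $(h_1,h_1+H)$ be stable, with $H\ge1$. For every positive integer $m$ satisfying $(4\kappa_H^m)^n\le\tau^{h_1}$,
\begin{equation}\label{keyineq}
r_H^m\le2n^{3/2}(h_1+1)^2+\frac1{\tau-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $L=h_1+1$, $\kappa=\kappa_H$, $\beta=4\kappa^m$ and $\eta=\kappa^m\tau^{-h_1}$. The assumption on $m$ reads $\beta^{n-1}\eta\le1/4$.

\emph{Step 1: differences of two delays.} Let $\mathcal{B}=\col\{A_d,0,\dots,0\}$ and define $\mathcal{C}$ by $\mathcal{C}\xi(k)=x(k-h_1)-x(k-h_1-1)$. Since $H\ge1$, both $h_1$ and $h_1+1$ are admissible, and
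\[
\mathcal{B}\mathcal{C}=\cA_{h_1}-\cA_{h_1+1}.
\]
Let $\mathcal{X}$ be the set of all matrices $\mathcal{C}\Phi\mathcal{B}$ of norm at most $\beta$, where $\Phi$ is a finite product of admissible matrices $\cA_h$. In a product of $t$ members of $\mathcal{X}$, expand each of the $t-1$ inner factors $\mathcal{BC}$. The result is a signed sum of $2^{t-1}$ matrices of the form $\mathcal{C}\Phi\mathcal{B}$, and these are uniformly bounded by Lemma \ref{lift}. So Lemma \ref{bal} applies to $\mathcal{X}$ and provides a matrix $U$.

\emph{Step 2: realizing independent delay patterns by one delay.} For $\bd=(\delta_1,\dots,\delta_{m-1})\in\mathcal{D}_H^{m-1}$, let $M_{\bd}(s)$ be the kernel entry $(s,0)$ of $GD_{\delta_{m-1}}G\cdots D_{\delta_1}G$. This operator lies in $\mathcal{T}_H^m$, so it obeys \eqref{ker}. By causality, $M_{\bd}(s)$ depends only on the values of the $\delta_l$ on $\Z[0,s]$. Given $\bd$, choose $\delta\in\mathcal{D}_H$ with
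\begin{equation}\label{embed}
\delta(lL+s)=\delta_l(s),\qquad 1\le l\le m-1,\quad 0\le s\le L-1.
\end{equation}
This is possible because the times $lL+s$ are distinct.

Consider \eqref{sys} for $k\ge1$ with $h(k)=h_1+\delta(k)$ and $\xi(1)=\mathcal{B}v$, and set $x(k)=0$ for $k\le0$. The sequence $y(k)=x(k+1)$ satisfies $y=G(u_0+D_\delta S^Ly)$, where $u_0$ is the impulse $v$ at time $0$. With $\delta^{(l)}(s)=\delta(lL+s)$ we have $D_\delta S^{lL}=S^{lL}D_{\delta^{(l)}}$. Therefore
\begin{equation}\label{series}
y=\sum_{i\ge1}S^{(i-1)L}GD_{\delta^{(i-1)}}G\cdots D_{\delta^{(1)}}Gu_0,
\end{equation}
and the sum is finite at each time.

Define $Y(s)$ by $y((m-1)L+s)=Y(s)v$ for $-1\le s\le L-1$. At this time, the $i$th term of \eqref{series} is a kernel entry at lag $(m-i)L+s$, applied to $v$. The terms with $i>m$ vanish. The term $i=m$ equals $M_{\bd}(s)v$, by \eqref{embed}. For $i<m$ the lag is at least $h_1$, so \eqref{ker} and $\kappa\ge2$ give
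\begin{equation}\label{err}
\|Y(s)-M_{\bd}(s)\|\le\sum_{i=1}^{m-1}\kappa^i\tau^{-h_1}\le\eta.
\end{equation}
In particular, $\|Y(-1)\|\le\eta$ and $\|Y(s)\|\le2\kappa^m$. For $0\le s\le L-1$,
\[
(Y(s)-Y(s-1))v=\mathcal{C}\xi(mL+s)=\mathcal{C}\cA_{h(mL+s-1)}\cdots\cA_{h(1)}\mathcal{B}v,
\]
and hence $Y(s)-Y(s-1)\in\mathcal{X}$.

\emph{Step 3: summation.} For $0\le s\le L-1$, write
\[
M_{\bd}(s)=\sum_{j=0}^s\big(Y(j)-Y(j-1)\big)+Y(-1)+\big(M_{\bd}(s)-Y(s)\big).
\]
By Lemma \ref{bal} and \eqref{err} for $s<L$, and by \eqref{ker} for $s\ge L$,
\begin{equation}\label{Mb}
\|UM_{\bd}(s)U^{-1}\|\le
\begin{cases}2n^{3/2}(s+1)+\frac12,&0\le s\le L-1,\\ \frac14\tau^{h_1-s},&s\ge L.\end{cases}
\end{equation}
The matrix $U$ does not depend on $\bd$, and $\mathcal{D}_H$ is translation invariant. Thus \eqref{Mb} bounds every kernel entry at lag $s$ of every operator $GD_{\delta_{m-1}}G\cdots D_{\delta_1}G$. A further factor $D_{\delta_m}$ does not increase a supremum norm. In the norm $\sup_k\|Uu(k)\|$, every $T\in\mathcal{T}_H^m$ therefore has gain at most
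\[
n^{3/2}L(L+1)+\frac L2+\frac1{4(\tau-1)}\le2n^{3/2}L^2+\frac1{\tau-1},
\]
where we used $L\ge2$. Since the limit in \eqref{rH} is an infimum for any norm on $\R^n$, \eqref{keyineq} follows.
\end{proof}

To make the estimate uniform in $H$, we need the rate at which $r_H$ approaches $r_\infty$. The proof uses an invariant convex set of the type introduced by Protasov \cite{Pr}. It also uses the theorem of \cite{BI} that a convex body in $\R^d$ lies within Hausdorff distance $\varepsilon$ of an inscribed polytope with $O(\varepsilon^{-(d-1)/2})$ vertices.

\begin{lemma}\label{wide}
Let $A$ be Schur. There is $C>0$, depending on $(A,A_d)$, such that $r_H\ge(1-3\varepsilon)r_\infty$ whenever $0<\varepsilon<1/3$ and $H\ge C\varepsilon^{-(n-1)/2}\ln(1/\varepsilon)$. In particular, $r_H\to r_\infty$.
\end{lemma}

\begin{proof}
We may assume $r=r_\infty>0$. For a seminorm $f$ on $\R^n$, let $(\mathcal{M}f)(p)=\sum_jf(G_j^Tp)$, and let $[f]$ be the sum of the values of $f$ at the coordinate vectors. Let $f_0=\|\cdot\|$. Then $[\mathcal{M}^mf_0]$ lies between $\sum\|G_{j_1}\cdots G_{j_m}\|\ge r^m$ and $n$ times this sum. For $\lambda>r$, the series $f_\lambda=\sum_{m\ge0}\lambda^{-m}\mathcal{M}^mf_0$ thus converges, and
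\[
\mathcal{M}f_\lambda=\lambda(f_\lambda-f_0),\qquad [f_\lambda]\ge\lambda/(\lambda-r).
\]
The seminorms $f_\lambda/[f_\lambda]$ are $1$-Lipschitz. A limit point $f$ as $\lambda\downarrow r$ satisfies $[f]=1$ and, by dominated convergence, $\mathcal{M}f=rf$. So $f$ is the support function of a symmetric compact convex set $K\ne\{0\}$ with Minkowski sum $\sum_jG_jK=rK$. The span of $K$ is invariant under all $G_j$. We work in this span, with the norm $|\cdot|_K$ whose unit ball is $K$.

Choose $v_1,\dots,v_\nu\in K$ whose convex hull contains $(1-\varepsilon)K$, with $\nu=O(\varepsilon^{-(n-1)/2})$. Choose a positive integer $q=O(\ln(1/\varepsilon))$ with $\sum_{j\ge q}|G_j|_K\le\varepsilon r$. Write $rv_i=\sum_jG_jv_{ij}$ with $v_{ij}\in K$, and define a sequence $u$ of period $\nu q$ by
\[
u(iq-j)=v_{ij},\qquad 1\le i\le\nu,\quad 0\le j<q.
\]
Then $y=Gu$ has period $\nu q$ and $|y(iq)-rv_i|_K\le2\varepsilon r$. Comparing support functions, we see that the convex hull of the values of $y$ contains $(1-3\varepsilon)rK$. In particular $u\neq0$.

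If $H\ge\nu q$, then $(1-3\varepsilon)ru(k)$ is a convex combination of $y(k),\dots,y(k-H)$, with weights that can be chosen periodic in $k$. Hence $\bar DGu=(1-3\varepsilon)ru$ for a finite convex combination $\bar D$ of operators $D_\delta$. Since $(\bar DG)^m$ lies in the convex hull of $\mathcal{T}_H^m$, we get $r_H\ge(1-3\varepsilon)r$.
\end{proof}

\begin{corollary}\label{cor}
Let $A$ be Schur. There are constants $C_H$ and $C$, depending on $(A,A_d)$, such that every stable pair of width $H\ge1$ satisfies
\begin{equation}\label{rate}
r_H\le1+C_H\frac{\ln h_2}{h_2}\qquad\text{and}\qquad r_H\le1+C\frac{\ln^2h_2}{h_2^{2/(n+1)}}.
\end{equation}
The constant $C$ is independent of $H$.
\end{corollary}

\begin{proof}
Since $r_H\le r_\infty<\infty$ and $h_2\ge2$, only large $h_2$ need be considered. The first bound is \eqref{keyineq} with
\begin{equation}\label{mchoice}
m=\lfloor(n^{-1}h_1\ln\tau-\ln4)/\ln\kappa_H\rfloor.
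\end{equation}
For the second, take $\varepsilon=h_2^{-2/(n+1)}$. Lemma \ref{wide} gives a positive integer $H_\varepsilon=O(\varepsilon h_2\ln h_2)$ with $r_{H_\varepsilon}\ge(1-3\varepsilon)r_\infty$. For $H'=\min\{H,H_\varepsilon\}$ we have $r_H\le r_{H'}/(1-3\varepsilon)$. The pair $(h_2-H',h_2)$ is stable, $h_2-H'\ge h_2/2$, and $\ln\kappa_{H'}=O(H_\varepsilon)$. For this pair, \eqref{mchoice} gives $1/m=O(\varepsilon\ln h_2)$. Then \eqref{keyineq} yields $r_{H'}\le1+O(\varepsilon\ln^2h_2)$.
\end{proof}

\section{Stability over all delay intervals}

We now express the loop gains through LMIs and combine the result with the inequalities of Section III.

\subsection{Stability conditions}

Fix a width $H\ge0$ and an order $m\ge1$, and put $q=n(H+1)$. We define $q\times q$ matrices with $n\times n$ blocks indexed by $\Z[0,H]$. The matrix $F$ has $A$ in block $(0,0)$ and $I_n$ in the blocks $(i+1,i)$. The matrix $E_j$ has $A_d$ in block $(0,j)$. All other blocks are zero. For $\sigma=(\sigma^1,\dots,\sigma^m)\in\Lambda=\Z[0,H]^m$, let
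\begin{gather*}
J_0=\begin{bmatrix}I_{mq}&0_{mq\times q}\end{bmatrix},\qquad J_1=\begin{bmatrix}0_{mq\times q}&I_{mq}\end{bmatrix},\\
\mathcal{E}_\sigma=(I_m\otimes F)J_0+\mathrm{diag}\{E_{\sigma^1},\dots,E_{\sigma^m}\}J_1.
\end{gather*}

\begin{theorem}\label{th1}
For any $A,A_d\in\R^{n\times n}$ and any integer $H\ge0$, the following are equivalent.
\begin{itemize}
\item[(a)] For some $m,N\ge1$ there exist $Q\in\mathbb{S}_{mq}^+$ and $P_\theta\in\mathbb{S}_{mq}^+$, $\theta\in\Lambda^N$, such that for all $\sigma_0,\dots,\sigma_N\in\Lambda$
\begin{equation}\label{LMIband}
\mathcal{E}_{\sigma_0}^TP_{\sigma_1\dots\sigma_N}\mathcal{E}_{\sigma_0}-J_0^T(P_{\sigma_0\dots\sigma_{N-1}}-Q)J_0-J_1^TQJ_1<0.
\end{equation}
\item[(b)] $r_H<1$.
\item[(c)] For some $\gamma>1$, the system with matrices $(A,\gamma A_d)$ has infinitely many stable pairs of width $H$.
\end{itemize}
In this case every pair with $h_2-h_1\le H$ is stable for \eqref{sys}, and there is $m$ for which \eqref{LMIband} is feasible for all large $N$.
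\end{theorem}

\begin{proof}
\emph{(a) implies stability and (c).} Take any $h_1\ge1$ and $h(k)=h_1+\delta(k)$, $\delta\in\mathcal{D}_H$. The vector $z(k)=\col\{x(k),\dots,x(k-H)\}$ obeys $z(k+1)=Fz(k)+E_{\delta(k)}z(k-h_1)$. Put
\begin{gather*}
\zeta(k)=\col\{z(k),z(k-h_1),\dots,z(k-mh_1)\},\qquad Z(k)=J_0\zeta(k),\\
\sigma(k)=(\delta(k),\delta(k-h_1),\dots,\delta(k-(m-1)h_1)).
\end{gather*}
For $k\ge mh_1$ we have $Z(k+1)=\mathcal{E}_{\sigma(k)}\zeta(k)$ and $Z(k-h_1)=J_1\zeta(k)$. The forward difference of the LKF
\[
V(k)=Z^T(k)P_{\sigma(k)\dots\sigma(k+N-1)}Z(k)+\sum_{s=k-h_1}^{k-1}Z^T(s)QZ(s)
\]
is the quadratic form of \eqref{LMIband} at $\zeta(k)$. There are finitely many such forms, so $\sum_k\|x(k)\|^2<\infty$. Thus $(h_1,h_1+H)$ is stable, and so are its subintervals. The strict inequalities \eqref{LMIband} persist when $A_d$ is multiplied by $\gamma>1$ close to $1$, which gives (c).

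\emph{(c) implies (b).} The scaled system is stable for infinitely many constant delays. By Lemma \ref{const}, $A$ is Schur and $\gamma r_0\le1$. If $H\ge1$, letting $h_2\to\infty$ in \eqref{rate} gives $\gamma r_H\le1$.

\emph{(b) implies (a).} For an arbitrary sequence $\sigma_k\in\Lambda$ and a free input $w(k)\in\R^q$, consider the cascade
\[
Z(k+1)=\mathcal{E}_{\sigma_k}\zeta(k),\qquad \zeta=\col\{Z,w\},\quad Z=\col\{z_0,\dots,z_{m-1}\}.
\]
Let $x_i$ be the first block of $z_i$. With zero initial state, $x_{m-1}=SG\tilde w$, where $\tilde w(k)$ is one block of $w(k)$. For $i<m-1$ we have $x_i=SGD_{\delta_i}x_{i+1}$ with some $\delta_i\in\mathcal{D}_H$. Also $\|z_0\|_2=\sqrt{H+1}\,\|x_0\|_2$. Moving the shifts to the left only translates the $\delta_i$, so
\[
\|z_0\|_2\le\sqrt{H+1}\,\|G\|_2\sup_{T\in\mathcal{T}_H^{m-1}}\|T\|_2\,\|w\|_2.
\]
By Lemma \ref{basic}, we can fix $m$ so that this gain is at most $1/2$.

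The cascade is block triangular with the Schur matrix $F$ on its diagonal. Hence $\|Z\|_2\le c(\|Z(0)\|+\|w\|_2)$ uniformly in $(\sigma_k)$, and by superposition $\|z_0\|_2^2\le2c^2\|Z(0)\|^2+\frac12\|w\|_2^2$. Put $\psi(\zeta)=\|z_0\|^2-\|w\|^2+\varepsilon\|\zeta\|^2$. For small $\varepsilon>0$ there is therefore $c'$ such that, for all $t$, all $(\sigma_k)$ and all $w$,
\[
\sum_{k=0}^{t-1}\psi(\zeta(k))\le c'\|Z(0)\|^2-\frac14\sum_{k=0}^{t-1}\|w(k)\|^2.
\]
The left-hand side is thus strictly concave in $w$. Its maximum over $w$ is a quadratic form $\Psi_t(Z;\sigma_0,\dots,\sigma_{t-1})$ in $Z=Z(0)$. We have $\Psi_0=0$ and, for $t\ge1$, $\varepsilon\|Z\|^2\le\Psi_t\le c'\|Z\|^2$ and
\[
\Psi_t(J_0\zeta;\sigma_0,\dots,\sigma_{t-1})\ge\psi(\zeta)+\Psi_{t-1}(\mathcal{E}_{\sigma_0}\zeta;\sigma_1,\dots,\sigma_{t-1}).
\]
Let $P_{\sigma_0\dots\sigma_{N-1}}$ be the matrix of $N^{-1}\sum_{t=1}^N\Psi_t$, and let $Q=I$. Note that $\|J_0\zeta\|^2-\|J_1\zeta\|^2=\|z_0\|^2-\|w\|^2$. Averaging the last inequality over $t=1,\dots,N$ shows that the quadratic form of \eqref{LMIband} is at most
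\[
-\varepsilon\|\zeta\|^2+N^{-1}\Psi_N(\mathcal{E}_{\sigma_0}\zeta;\sigma_1,\dots,\sigma_N)\le\big(-\varepsilon+c'N^{-1}\max_\sigma\|\mathcal{E}_\sigma\|^2\big)\|\zeta\|^2.
\]
This is negative definite for all large $N$.
\end{proof}

\begin{remark}
The stacking of delayed states in $V$ follows Bliman \cite{Bl}, and the path-dependent storage function follows Lee and Dullerud \cite{LD2}. The new step is that (c) implies (b), and \eqref{rate} makes it quantitative. Let $A$ be Schur, and suppose that \cite[Theorem 1]{HT}, or any other method, proves stability of one pair of width $H\ge1$. After $A_d$ is divided by a factor $1+O(\ln h_2/h_2)$, the LMIs \eqref{LMIband} certify this width for every $h_1$.
\end{remark}

To treat all widths together, let $\mathcal{W}_N$ be the list of the $2^N$ products of $N$ factors from $\{A,A_d\}$, with zero products omitted, and let $c_N=\sum_{W\in\mathcal{W}_N}\|W\|$. Consider the LMI
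\begin{equation}\label{LMIall}
c_N\sum_{W\in\mathcal{W}_N}\|W\|^{-1}WPW^T<P,\qquad P\in\mathbb{S}_n^+.
\end{equation}
This is a form of the contractive-set condition studied in \cite{Lar}.

\begin{lemma}\label{word}
If \eqref{LMIall} is feasible for some $N\ge1$, then $r_\infty<1$. If $r_\infty<1$, then \eqref{LMIall} is feasible for all large $N$.
\end{lemma}

\begin{proof}
Every word in $A,A_d$ factors uniquely as $G_{j_1}\cdots G_{j_m}A^j$. Hence $\sum_Nc_N<\infty$ if and only if $A$ is Schur and $r_\infty<1$. In that case $c_N<1$ for all large $N$, and $P=I$ solves \eqref{LMIall}. Conversely, put $|p|_P=(p^TPp)^{1/2}$. The Cauchy-Schwarz inequality and \eqref{LMIall} give $\sum_{W\in\mathcal{W}_N}|W^Tp|_P\le\lambda|p|_P$ with $\lambda<1$. Iterating, $c_{tN}=O(\lambda^t)$, and submultiplicativity gives $\sum_Nc_N<\infty$.
\end{proof}

We call $(A,A_d)$ \emph{critical} if $r_H=1$ for some $H\in\{0,1,\dots,\infty\}$. Let $H^*$ be the supremum of the integers $H\ge0$ with $r_H<1$, with $H^*=-1$ if there are none. The next theorem is our main result.

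\begin{theorem}\label{th2}
The critical systems form a set of Lebesgue measure zero. If $(A,A_d)$ is not critical, then the following hold.
\begin{itemize}
\item[(i)] Every pair with $h_2-h_1\le H^*$ is stable, and only finitely many other pairs are stable.
\item[(ii)] There are integers $m,N$, depending on $(A,A_d)$ only, such that an arbitrary pair $1\le h_1\le h_2$ is stable if and only if at least one of the following holds with these $m,N$:
\begin{itemize}
\item \eqref{LMIall} is feasible;
\item \eqref{LMIband} is feasible for some $H$ with $h_2-h_1\le H\le N$;
\item $h_2\le N$ and \eqref{LMIlift} is feasible.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
On the open set where $A$ is Schur, the supremum and the sum in \eqref{rH} are lower semicontinuous in $(A,A_d)$, so each loop gain is a Borel function. For fixed $A$ and $H$, homogeneity shows that $\{A_d:r_H=1\}$ meets each ray from the origin at most once. It is therefore a null set. Fubini's theorem and a countable union over $H$ prove the first claim.

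(i) Pairs of width at most $H^*$ are stable by Theorem \ref{th1}. If $H^*=\infty$, there are no other pairs. Otherwise put $H=H^*+1$. Since the system is not critical, $r_H>1$. By Lemma \ref{const} if $H=0$, and by Corollary \ref{cor} if $H\ge1$, there is $\bar h$ such that no pair $(h_2-H,h_2)$ with $h_2>\bar h$ is stable. Every interval $[h_1,h_2]$ of width greater than $H^*$ contains $[h_2-H,h_2]$. Hence it can be stable only if $h_2\le\bar h$.

(ii) Each of the three conditions implies stability, by Lemmas \ref{lift}, \ref{basic}, \ref{word} and Theorem \ref{th1}. For the converse, suppose first that $H^*=\infty$. Lemma \ref{wide} gives $r_\infty\le1$, so $r_\infty<1$, and \eqref{LMIall} is feasible for large $N$. Now let $H^*<\infty$. If $H^*\ge0$, take $m$ from Theorem \ref{th1} for the width $H^*$; otherwise take $m=1$. Choose $N\ge\max\{H^*,\bar h\}$ so large that \eqref{LMIband} is feasible at width $H^*$ (when $H^*\ge0$) and \eqref{LMIlift} is feasible at each of the finitely many other stable pairs. Then every stable pair satisfies one of the conditions.
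\end{proof}

\begin{remark}
For a noncritical system with $0\le H^*<\infty$, the largest admissible $h_2$ is exactly $h_1+H^*$ for all large $h_1$. No valid criterion can add more than finitely many pairs to those certified by \eqref{LMIband} at width $H^*$. These remaining pairs are handled by the known LMIs \eqref{LMIlift}. When $r_0>1$, as in the satellite example of \cite{HT} where $A$ is not Schur, they are the only stable pairs, and we offer no smaller test for them. We also give no a priori bound on $m$ and $N$.
\end{remark}

\begin{remark}
The exclusion of critical systems cannot be dropped. For $n=1$, $A=-1/2$ and $A_d=1/2$, all loop gains equal $1$. The equation $z+\frac12=\frac12z^{-h}$ with $|z|\ge1$ forces $z=-1$, which is a root exactly for odd $h$. So the stable pairs are the pairs $(h,h)$ with $h$ even.
\end{remark}

\subsection{Examples}

For the comparisons we use the following bound, which holds whatever summation inequality is employed. Its case $N=1$ covers all quadratic LKFs of $\xi(k)$ that depend at most on the current delay, including those of \cite{HT,SGF,NPH,HDI}.

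\begin{lemma}\label{quad}
Let $Av=av$ and $A_dv=bv$ for a real vector $v\ne0$, with $b\ne0$. Let $V_{g_1\dots g_N}$ be nonnegative quadratic forms in $\xi$, positive when the first block of $\xi$ is nonzero, such that $V_{g_1\dots g_N}(\cA_{g_0}\xi)\le V_{g_0\dots g_{N-1}}(\xi)$ for all $\xi$ and all $g_i\in\Z[h_1,h_2]$. Then
\[
\lfloor(h_2-h_1)/(N+1)\rfloor\le4(1+|a|)^2/b^2.
\]
\end{lemma}

\begin{proof}
We may assume $h_2>h_1$. The seminorm $|\xi|=V_{h_2\dots h_2}(\xi)^{1/2}$ does not increase under $\cA_{h_2}$ or under any $\cA_h\cA_{h_2}^N$. Let $e_i$ have $v$ in block $i$ and zeros elsewhere, with $e_{h_2+1}=0$, and put $d_i=e_i-e_{i+1}$. We have $\cA_{h_2}e_0=ae_0+e_1$ and $\cA_{h_2}e_i=e_{i+1}$ for $1\le i<h_2$. Hence $|d_{h_1}|\le2(1+|a|)|e_0|$.

If $h_1\le i\le h_2-N-1$, the choices $h=i+N$ and $h=i+N+1$ give $\cA_h\cA_{h_2}^Nd_i=d_{i+N+1}\pm be_0$. By the parallelogram law, $|d_i|^2\ge|d_{i+N+1}|^2+b^2|e_0|^2$. Applying this $\lfloor(h_2-h_1)/(N+1)\rfloor$ times, starting from $i=h_1$, proves the claim.
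\end{proof}

\begin{example}
Let $A$ be the lower shift matrix, and let $A_d$ have first row $g=(g_0,\dots,g_{n-1})\neq0$ and zeros elsewhere. Then $Gu$ depends on $u$ only through the scalar sequence $gu$, and $gG_j=g_jg$ for $j<n$, while $G_j=0$ for $j\ge n$. So the loop gains are those of scalar convolution with $(g_j)$. In particular, $r_\infty=\sum|g_j|$.

Take first $g=0.4\,(1,1,-1)$. Then $r_0=0.4\sqrt5<1$ and $r_\infty=1.2$. The periodic input $u=(1,1,-1,-1)$ gives the output $0.4\,(1,3,-1,-3)$. Holding each peak for one step turns this into $1.2\,Su$, so $r_1=1.2$. Thus $H^*=0$: every constant delay is stable, but only finitely many intervals with $h_1<h_2$ are.

Next let $n=2^p\ge8$, and let $g$ be $\gamma$ times the Rudin-Shapiro sequence of length $n$. This sequence has entries $\pm1$, and its polynomial is bounded by $\sqrt{2n}$ on the unit circle \cite{Ru}. Choose a noncritical $\gamma\in(1/n,2/n)$. Since $\|D_\delta\|_2\le\sqrt{H+1}$, Lemma \ref{basic} gives $r_H<\sqrt{8(H+1)/n}$, while $r_\infty=\gamma n>1$. Hence $n/8-1\le H^*<\infty$, so bands of arbitrarily large finite width occur.

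Finally, take $n=512$ and append a decoupled scalar state with $(a,b)=(0,1/2)$. This leaves $H^*$ unchanged, so \eqref{LMIband}, at suitable orders, certifies every interval of width at most $63$. By Lemma \ref{quad}, no quadratic LKF depending on the current delay certifies any interval of width $34$ or more. No criterion independent of the delay bounds applies either, because $H^*<\infty$.
\end{example}

\begin{example}
Consider the benchmark of \cite[Example 1]{HT}, with an added gain $\gamma$:
\[
A=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad A_d=\gamma\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
\]
Taking $z=1$ in Lemma \ref{basic} gives $r_0\ge|\gamma|$. For any small $\varepsilon>0$, a diagonal change of coordinates achieves $\|A\|\le0.9+\varepsilon$ and $\|A_d\|\le|\gamma|(0.1+\varepsilon)$, so $r_\infty\le|\gamma|$. Thus all loop gains equal $|\gamma|$. For $|\gamma|>1$, only finitely many pairs are stable. For $0<|\gamma|<1$, a single LMI \eqref{LMIall} certifies all pairs. In contrast, Lemma \ref{quad} with $v=\col\{0,1\}$ shows that the order needed in \eqref{LMIlift} grows at least linearly with the width.

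The value $\gamma=1$ used in the literature is therefore critical. It can be settled by an elementary Razumikhin-type argument. The first component decays exponentially because $0.8+0.1<1$. By triangularity, it suffices to prove uniform exponential stability of $x(k+1)=0.9x(k)-0.1x(k-h(k))$.

If $|x|\le1$ initially, then $|x|\le1$ at all times. Suppose that $x(k+1)=1-\eta$ with $k\ge h_2$. The equation gives $x(k-h(k))\le-1+10\eta$. Used repeatedly, it also gives $x(k-j)\ge1-0.9^{-j-1}\eta$ for $0\le j\le h_2$. Hence $\eta\ge\eta_0=2/(10+0.9^{-h_2-1})$. The same holds for $-x$, so the maximum of $|x|$ over the delay window contracts by the factor $1-\eta_0$ every $2h_2+1$ steps. Every pair is thus stable. Table I compares this with reported bounds, which we quote without recomputing them.
\end{example}

\begin{table}[!ht]
\centering
\caption{Largest admissible $h_2$ in Example 2 with $\gamma=1$}
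\begin{tabular}{lcccccc}\hline
$h_1$&2&6&10&15&20&25\\ \hline
\cite[Theorem 1]{ZCZ}, as listed in \cite{ETB}&22&22&23&25&29&32\\
\cite[Theorem 1]{HT}&26&28&31&34&35&36\\
\cite[Theorem 1]{ETB}&37&38&39&41&43&47\\
Exact value (direct argument)&$\infty$&$\infty$&$\infty$&$\infty$&$\infty$&$\infty$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For Schur $A$, stability on one interval with $h_1<h_2$ has been shown to bound a loop gain which depends on the width alone, with an error that vanishes as $h_2$ grows. For almost every system \eqref{sys}, the stable delay bounds form a band plus a finite set, and finitely many LMIs describe them exactly. Bounds on the orders of these LMIs and a description of the stable pairs of critical systems are left open.

\begin{thebibliography}{99}
\bibitem{F} E. Fridman, \emph{Introduction to Time-Delay Systems}. Birkh\"auser, 2014.
\bibitem{SGF} A. Seuret, F. Gouaisbaut and E. Fridman, ``Stability of discrete-time systems with time-varying delays via a novel summation inequality,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
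\bibitem{NPH} P. T. Nam, P. N. Pathirana and H. Trinh, ``Discrete Wirtinger-based inequality and its application,'' \emph{J. Franklin Inst.}, vol. 352, 2015.
\bibitem{HT} L. V. Hien and H. Trinh, ``New summation inequalities and their applications to discrete-time delay systems,'' arXiv:1505.06344, 2015.
\bibitem{GKNT} \'E. Gyurkovics, K. Kiss, I. Nagy and T. Tak\'acs, ``Multiple summation inequalities and their application to stability analysis of discrete-time delay systems,'' arXiv:1512.02052, 2015.
\bibitem{ZHGP} X.-M. Zhang, Q.-L. Han, X. Ge and C. Peng, ``Stability analysis of delayed discrete-time systems based on a delay-square-dependent Lyapunov functional,'' \emph{Automatica}, vol. 147, 110592, 2023.
\bibitem{ZCZ} C.-K. Zhang, W.-H. Chen, C. Zhu, Y. He and M. Wu, ``Stability analysis of discrete-time systems with time-varying delay via a delay-dependent matrix-separation-based inequality,'' \emph{Automatica}, vol. 156, 111192, 2023.
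\bibitem{ETB} N. Echakroune, E. H. Tissir and S. Belamfedel Alaoui, ``A matrix-separation approach for stability of discrete-time systems with time-varying delay,'' arXiv:2611.04928, 2026.
\bibitem{HDI} L. Hetel, J. Daafouz and C. Iung, ``Equivalence between the Lyapunov-Krasovskii functionals approach for discrete delay systems and that of the stability conditions for switched systems,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol. 2, 2008.
\bibitem{ADG} T. Alves Lima, M. Della Rossa, F. Gouaisbaut, R. Jungers and S. Tarbouriech, ``Systems with both constant and time-varying delays: a switched systems approach and application to observer-controller co-design,'' arXiv:2209.04869, 2022.
\bibitem{LD} J.-W. Lee and G. E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{AJPR} A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
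\bibitem{Bl} P.-A. Bliman, ``Lyapunov equation for the stability of linear delay systems of retarded and neutral type,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{LWY} M. Lichtner, M. Wolfrum and S. Yanchuk, ``The spectrum of delay differential equations with large delay,'' \emph{SIAM J. Math. Anal.}, vol. 43, 2011.
\bibitem{YWPT} S. Yanchuk, M. Wolfrum, T. Pereira and D. Turaev, ``Absolute stability and absolute hyperbolicity in systems with discrete time-delays,'' arXiv:2103.11670, 2021.
\bibitem{KL} C.-Y. Kao and B. Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{Lar} M.-T. Laraba, S. Olaru, S.-I. Niculescu, F. Blanchini, G. Giordano, D. Casagrande and S. Miani, ``Guide on set invariance for delay difference equations,'' \emph{Annu. Rev. Control}, vol. 41, 2016.
\bibitem{J} R. M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
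\bibitem{Pr} V. Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izv. Math.}, vol. 61, 1997.
\bibitem{Bo} J. Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol. 368, 2003.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol. 16, 1975.
\bibitem{LD2} J.-W. Lee and G. E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{Ru} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, 1959.
\end{thebibliography}

\end{document}
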